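# A Short Proof of Consistency for Regression Trees Built From Complex Sample Data

Claude

*Autonomous unpublished manuscript*

Toth and Eltinge (2011) gave conditions for the $L^2$ consistency of a survey-weighted regression tree. This article proves their result from the variance formula for the Horvitz–Thompson estimator and a dyadic decomposition of boxes. No consistency theorem for independent data is used, and the argument applies to any data-dependent partition into boxes. The full range of rates is covered when their condition linking the sample to the partition is taken in the form used in their proof. Outside a logarithmic boundary case, that condition can be deleted.

KEY WORDS: Data-dependent partition; Design consistency; Dyadic decomposition; Horvitz–Thompson estimator; Nonparametric regression.

## 1. INTRODUCTION

A regression tree fitted to survey data uses the sample twice: to choose a partition, and to compute a weighted mean in each box. For independent observations, consistency of such estimators is due to Gordon and Olshen (1978, 1980). Toth and Eltinge (2011, proposition 1), hereafter TE, extended it to complex designs. They transfer their hypotheses from the sample to the finite population, apply the Gordon–Olshen theorem to an intermediate estimator, and then compare the two estimators. McConville and Toth (2019) follow that method for model-assisted estimation, and Toth and McConville (2024) treat random forests.

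This article compares the weighted sample directly with the superpopulation. Every box is nearly a union of a few members of a fixed dyadic family, and disjoint boxes use different members. A sum of ordinary variances therefore controls all partitions at once. This replaces the Gordon–Olshen theorem, the transfer lemmas, and the intermediate estimator.

The ingredients are classical. The dyadic device is that of Rademacher (1922) and Menchoff (1923). For independent data, bounds uniform over partitions appear in Chen, Davis, and Rubin (1986), Lugosi and Nobel (1996), and Nobel (1996). The reduction to bounded noise and a smooth regression function follows Stone (1977). General uniform limit theorems for survey samples (Han and Wellner 2021) require further assumptions on the design (Popov 2026), and we do not use them.

Two hypotheses of TE need care. First, the constants in the design conditions must be nonrandom, or the stated conclusion is false. Second, their Condition 4 is printed for inclusion indicators but applied in their proof to *weighted* indicators. We prove the proposition at all of their rates under the form that they apply. We also prove it with no Condition 4 at all, and hence under the printed form, unless the moment, box size, and sampling fraction assumptions are all within logarithmic factors of failing. In that boundary case we show that the printed form is insufficient for general box partitions. Whether it suffices there for the particular splitting rule of TE is settled neither by their argument nor by ours.

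Section 2 fixes notation. Section 3 states two lemmas and proves the main result, and Section 4 discusses its scope. Appendix A proves the lemmas. Appendix B gives the two counterexamples, which play no part in the proof.

## 2. RECURSIVE PARTITIONING

Let $(Y_i,\mathbf X_i,\mathbf Z_i)$, $i=1,\dots,N$, be iid under a model $\xi$, with $\mathbf X_i\in\mathbb R^d$ and design variables $\mathbf Z_i$. A sample of size $n$ is drawn from this population. Both sizes grow with an index $\nu$, which we suppress. Write $\mu$ for the law of $(Y,\mathbf X)$, $\mu(f)$ for the integral of $f$, and $\|\cdot\|$ for the $L^2(\mu)$ norm. Sets are identified with their indicators. Let $F_l$ be the distribution function of the $l$th coordinate of $\mathbf X$. The target is $h(\mathbf x)=E_\xi[Y\mid\mathbf X=\mathbf x]$. Since $h$ is defined only almost everywhere, error is measured at an independent copy of $\mathbf X$, as in the Gordon–Olshen theorem.

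A *box* is a product of $d$ intervals. Let $Q$ be a finite partition of the covariate space into boxes, depending measurably on the data. The algorithm of TE is one way to produce it. Each $B\in Q$ has endpoints satisfying $a_l(B)\le x_l\le b_l(B)$ for all points $\mathbf x\in B$ in the support of $\mathbf X$.

The box size $k=k(n)$ and the trimming level $\gamma=\gamma(n)$ satisfy the three rate conditions of TE:
$$\gamma\to\infty,\qquad k/n\to0,\qquad \gamma n^{1/2}/k\to0 .$$
Put
$$m=n/k,\qquad u=n^{1/2}/\gamma,\qquad L=(\log u)^{2d}.$$
Then
$$m\to\infty,\qquad m/u\to0,\qquad u=o(n^{1/2}),\qquad mL/u^2\to0. \tag{1}$$

Call $B\in Q$ *dense* if it contains more than $k$ sample units. There are at most $m$ dense boxes, and $D$ denotes their union. (TE write $>k$ in the estimator and $\ge k$ in the hypothesis. Our proof works with either, used in both places.)

## 3. COMPLEX SAMPLE DATA

Let $\delta_i$ be the sample indicators, $\pi_i$ and $\pi_{ij}$ the inclusion probabilities, and $w_i=\delta_i/\pi_i$. We write $E_p$ for design expectation given the population, and $E=E_\xi E_p$. Define
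$$\hat\mu(f)=\frac1N\sum_{i=1}^N f(Y_i,\mathbf X_i),\qquad 
\tilde\mu(f)=\frac1N\sum_{i=1}^N w_if(Y_i,\mathbf X_i),\qquad \Delta=\tilde\mu-\mu .$$
Since $\pi_i\le1$, every dense box has $\hat\mu(B)\ge k/N$ and $\tilde\mu(B)\ge k/N$.

The weighted empirical law is $\tilde P=\tilde\mu/\tilde\mu(1)$, with marginal distribution functions $\tilde F_l$. The $l$-norm of the partition is
$$\|Q\|_l=\sum_{B\in Q}\tilde P(B)\{\tilde F_l(b_l(B))-\tilde F_l(a_l(B))\}.$$

Let $A_Bf=\tilde\mu(f1_B)/\tilde\mu(B)$ be the weighted mean over $B$, and let $T$ be $Y$ clipped to $[-\gamma,\gamma]$. The estimator $\tilde h$ equals $A_BT$ on each dense box $B$ and zero elsewhere. This is equation (10) of TE with the integral evaluated.

### 3.1 Conditions

We keep the numbering of TE. Let $c_{ij}=E_p[(w_i-1)(w_j-1)]$, so that $c_{ii}=\pi_i^{-1}-1$ and $c_{ij}=\pi_{ij}/(\pi_i\pi_j)-1$ for $i\ne j$. Set
$$R=\max_{i,j}\big|E_p[(w_i-1)(w_j-1)\mid Q]-c_{ij}\big|,\qquad \rho=n^{1/2}\gamma^{-1}k^{-1}.$$
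Throughout, $\nu$ is large and $C$ is a nonrandom constant that may change between occurrences.

- Condition 1: $EY^2<\infty$.
- Condition 2: $\max_i\pi_i^{-1}\le CN/n$.
- Condition 3: $\max_{i\ne j}|c_{ij}|\le C/n$.
- Condition 4\*: $ER\le C\rho$.
- Condition 5: $N/n\le Cu$.

Condition 1 is equivalent to that of TE by the strong law of large numbers. Constants that depend on the population are treated in Section 4.

The printed Condition 4 bounds $r_{ij}=E_p[\delta_i\delta_j\mid Q]-\pi_{ij}$ at rate $\rho$. In proving their proposition, TE replace $E_p[(w_i-1)(w_j-1)\mid Q]$ by $c_{ij}+r_{ij}$ and bound the expected maximal remainder by $O(\rho)$. That step is Condition 4\*. It differs from the printed condition by factors of order up to $(N/n)^2$. McConville and Toth (2019) retain these factors in their corresponding calculation.

### 3.2 Preliminary Results on Boxes

Both lemmas assume the rate conditions and Conditions 2, 3, and 5. They are proved in Appendix A.

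*Lemma 1.* For nonrandom $f\in L^2(\mu)$, we have $E\tilde\mu(f)=\mu(f)$ and $E\Delta(f)^2\le C\mu(f^2)/n$.

*Lemma 2.* Let $\mathcal B$ be any data-dependent family of at most $m$ disjoint boxes.

(i) For each fixed bounded function $f(y,\mathbf x)$,
$$E\sum_{B\in\mathcal B}|\Delta(f1_B)|\to0 .$$

(ii) If $k/N\le\tilde\mu(B)\le\mu(B)/2$ for all $B\in\mathcal B$, then
$$E\sum_{B\in\mathcal B}\mu(B)^2\le CL/n .$$
With $\hat\mu$ in place of $\tilde\mu$, the bound is $CL/N$.

### 3.3 Consistency of the Mean Estimator

*Proposition 1.* Assume the rate conditions and Conditions 1, 2, 3, and 5. Suppose that, in probability,
$$\tilde P(D)\to1\qquad\text{and}\qquad\|Q\|_l\to0\quad(l=1,\dots,d). \tag{2}$$
Suppose also that either

(a) Condition 4\* holds, or

(b) $(L/k)\min\{\gamma^4,\ (N/n)ET^4\}\to0$.

Then $E\|\tilde h-h\|^2\to0$.

Probability in (2) is joint over the model and the design, so (2) follows from hypotheses (11) and (12) of TE. Their second, left-continuous norm is not needed.

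*Proof.* Call a dense box *good* if $\mu(B)\le4\tilde\mu(B)$, and *light* otherwise. Let $G$ be the union of the good boxes. Then
$$\|\tilde h-h\|^2\le 2\int_{G^c}h^2\,d\mu+\int_G(\tilde h-h)^2\,d\mu+2H,
\qquad H=\sum_{B\text{ light}}\mu(B)(A_BT)^2. \tag{3}$$
We take the three terms in turn.

*Step 1: the complement of $G$.* A light box has $\mu(B)\le2|\Delta(B)|$. Hence
$$\mu(G^c)\le1-\tilde\mu(1)\tilde P(D)+3\sum_{B\text{ dense}}|\Delta(B)| .$$
Lemma 1 gives $\tilde\mu(1)\to1$ in probability. By (2) and Lemma 2(i), $\mu(G^c)\to0$ in probability. Since $h^2$ is integrable, $E\int_{G^c}h^2\,d\mu\to0$.

*Step 2: good boxes.* Fix $\eta>0$. The quantile functions recover $\mathbf X$ almost surely from $(F_1(X_1),\dots,F_d(X_d))$, and Lipschitz functions are dense in $L^2$ of any law on $[0,1]^d$. So there is a Lipschitz $\psi$ such that
$$g(\mathbf x)=\psi(F_1(x_1),\dots,F_d(x_d))\quad\text{satisfies}\quad\|h-g\|\le\eta .$$
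Let $Y'$ be $Y$ clipped at a fixed level so large that $\|Y-Y'\|\le\eta$, and put $e=Y'-E_\xi[Y'\mid\mathbf X]$. Then $e$ is bounded, $\mu(e1_B)=0$ for every box, and $\|Y-h-e\|\le\eta$. The remainder $r=T-g-e$ therefore has $\|r\|\le3\eta$ for large $\nu$.

On a good box,
$$\tilde h-h=A_Br+A_Be+(A_Bg-g)+(g-h).$$
Let $\omega_B$ be the oscillation of $g$ over the support points in $B$. Using $\mu(B)\le4\tilde\mu(B)$ and Jensen's inequality,
$$\frac14\int_G(\tilde h-h)^2d\mu\le4\tilde\mu(r^2)+4\|e\|_\infty\sum_{B\text{ good}}|\Delta(e1_B)|+\sum_{B\text{ good}}\mu(B)\omega_B^2+\eta^2 .$$
The first term has expectation at most $36\eta^2$. The second tends to zero in mean by Lemma 2(i). The third is at most $4\|g\|_\infty^2$. By the Lipschitz property, it is also at most a constant depending on $\psi$ times
$$\tilde\mu(1)\sum_{l=1}^d\Big\{\|Q\|_l+2\sup_t|\tilde F_l(t)-F_l(t)|\Big\}.$$
Each supremum tends to zero in probability: apply Lemma 2(i) to one half-space attaining at least half of it, and use $\tilde\mu(1)\to1$. By (2) and bounded convergence, the third term tends to zero in mean. As $\eta$ was arbitrary, $E\int_G(\tilde h-h)^2d\mu\to0$.

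*Step 3: light boxes.* Only this step uses (a) or (b).

Assume (a). A light box has either $\hat\mu(B)\le\mu(B)/2$ or $\tilde\mu(B)\le\hat\mu(B)/2$. Boxes of the first kind satisfy $\mu(B)\le(N/k)\mu(B)^2$, so by Lemma 2(ii) their expected total $\mu$-mass is at most $CL/k$. For the second kind, condition on the population and on $Q$. If $B$ contains $N_B\ge k$ population units, Markov's inequality gives
$$P_p\{\tilde\mu(B)\le\hat\mu(B)/2\mid Q\}\le\frac4{N_B^2}\sum_{i,j:\ \mathbf X_i,\mathbf X_j\in B}(|c_{ij}|+R)\le C\Big(\frac N{nk}+\frac1n+R\Big).$$
Multiply by $\mu(B)$ and sum over these boxes. Since $|T|\le\gamma$, Conditions 4\* and 5 and (1) yield
$$EH\le C\gamma^2\Big(\frac Lk+\frac N{nk}+\frac1n+\rho\Big)\le C\Big(\frac{mL}{u^2}+\frac mu+\frac1{u^2}\Big)\to0 .$$

Assume (b) instead. Jensen's inequality and $\tilde\mu(B)\ge k/N$ give
$$\sum_{B\text{ light}}(A_BT)^4\le\min\{m\gamma^4,\ (N/k)\tilde\mu(T^4)\}.$$
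By the Cauchy–Schwarz inequality and Lemma 2(ii),
$$(EH)^2\le\frac{CL}{n}\min\Big\{m\gamma^4,\ \frac Nk ET^4\Big\}\to0 .$$

In either case all three terms of (3) tend to zero in mean. ∎

## 4. DISCUSSION

Without the factor $L$, hypothesis (b) would follow from the other assumptions. A logarithmic margin in any one of three places therefore makes Condition 4 unnecessary.

*Corollary 1.* Under the remaining assumptions of Proposition 1, (b) holds in each of these cases:

1. $N/n=O(u/L)$. This includes every design whose sampling fraction is bounded away from zero.
2. $L\gamma n^{1/2}/k\to0$. This includes the choices suggested by TE, namely $k=n^\alpha$ with $\gamma=\log n$ or $\gamma=n^{\alpha-\epsilon-1/2}$.
3. $E[Y^2\log^{2d}(2+|Y|)]<\infty$. This holds if $Y$ has any moment of order greater than two.

*Proof.* Since $ET^4\le\gamma^2EY^2$, the quantity in (b) is at most $CL(m/u)N/(nu)$. This settles cases 1 and 2. In case 3, when $\gamma\le n^{1/10}$ we have $L\gamma^4/k\le Ln^{-1/10}\to0$. When $\gamma>n^{1/10}$, the inequality
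$$T^4\le\gamma Y^2+\gamma^2Y^21_{\{|Y|>\sqrt\gamma\}}$$
gives $ET^4\le C\gamma^2/L$, so the quantity in (b) is $O(m/u)$. ∎

Neither (a) nor (b) is needed for $L^1$ consistency. Steps 1 and 2 give $E\|\tilde h1_G-h\|^2\to0$, and Lemma 2(ii) gives
$$E\int_{G^c}|\tilde h|\,d\mu\le C\gamma(mL/n)^{1/2}=C(mL/u^2)^{1/2}\to0 .$$
Thus $E\int|\tilde h-h|\,d\mu\to0$ at all the rates of TE, with no form of Condition 4.

Finally, suppose the design conditions hold only with almost surely finite constants depending on the population sequence, with $E_pR$ replacing $ER$ in Condition 4\*. Insert into every expectation the indicator that the conditions hold at stage $\nu$ with a given constant $C$. This indicator depends only on the population, so all the upper bounds above remain valid. Letting $C\to\infty$ shows that $E_p\|\tilde h-h\|^2\to0$ in $\xi$-probability. Example B.1 shows that its $\xi$-expectation can then diverge.

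## APPENDIX A: PROOFS OF THE LEMMAS

### Proof of Lemma 1

We have $E_p\tilde\mu(f)=\hat\mu(f)$. Writing $f_i=f(Y_i,\mathbf X_i)$, Conditions 2 and 3 give
$$\operatorname{Var}_p\tilde\mu(f)=N^{-2}\sum_{i,j}c_{ij}f_if_j\le\frac Cn\{\hat\mu(f^2)+\hat\mu(|f|)^2\}\le\frac{2C}n\hat\mu(f^2).$$
Take the model expectation and add $\operatorname{Var}_\xi\hat\mu(f)\le\mu(f^2)/N$. ∎

### Proof of Lemma 2

Let $K=2^{J-1}$ be the least power of two with $K\ge u^2$. Cut axis $l$ at the quantiles of $F_l$ of orders $1/K,\dots,(K-1)/K$. The resulting *pieces* are the quantile points themselves and the open intervals they leave. Each open piece has probability at most $1/K$. List the pieces in order, adding empty ones to make $2^J$. Repeated halving of the list defines the *dyadic intervals*, and products of these are *dyadic boxes*. A *slab* is a set $\{\mathbf x:x_l\in I\}$ with $I$ an open piece of axis $l$. None of these sets is random.

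For a box $B$, let $B^\circ$ be obtained by shrinking each side to the union of the pieces it contains. Then $B\setminus B^\circ$ is covered by at most $2d$ slabs.

A run of consecutive pieces is the disjoint union of its maximal dyadic intervals, at most two of each length. Hence $B^\circ$ is a disjoint union of at most $(2J)^d$ nonempty dyadic boxes, and disjoint boxes use different ones. By the Cauchy–Schwarz inequality,
$$\sum_{B\in\mathcal B}\Delta(f1_{B^\circ})^2\le(2J)^d\sum_{V\text{ dyadic}}\Delta(f1_V)^2 .$$
The right side does not involve $\mathcal B$. Each point lies in at most $(J+1)^d$ dyadic boxes, so for $|f|\le1$ Lemma 1 gives
$$E\sum_{B\in\mathcal B}\Delta(f1_{B^\circ})^2\le CL/n. \tag{A.1}$$

(i) We may assume $|f|\le1$. Let $M$ be the maximum of $|\Delta(S)|$ over slabs $S$. By Lemma 1, $EM^2\le\sum_SE\Delta(S)^2\le Cd/n$. Every slab has $\mu(S)+\tilde\mu(S)\le2/K+M$, so
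$$|\Delta(f1_B)|\le|\Delta(f1_{B^\circ})|+2d(2/K+M).$$
Summing, and using (A.1) and (1),
$$E\sum_{B\in\mathcal B}|\Delta(f1_B)|\le C\{(mL/n)^{1/2}+m/u^2+m/n^{1/2}\}\to0 .$$

(ii) Condition 5 gives $N/k\le Cmu=o(K)$. For large $\nu$ and $B\in\mathcal B$, therefore,
$$\mu(B\setminus B^\circ)\le2d/K\le k/(2N)\le\mu(B)/4 .$$
It follows that $-\Delta(B^\circ)\ge\frac34\mu(B)-\tilde\mu(B)\ge\mu(B)/4$. Now apply (A.1) with $f=1$. For $\hat\mu$, repeat the argument with the variance bound $\mu(f^2)/N$ in place of Lemma 1. ∎

## APPENDIX B: ILLUSTRATION OF THE CONDITIONS

Below, SRS means simple random sampling without replacement.

*Example B.1 (random constants).* Let $\mathbf X$ be constant, so that the tree has one box and (2) and both forms of Condition 4 are trivial. Let $P(Y>y)=y^{-3}$ for $y\ge1$, and let $\mathbf Z=(Y,V)$ with $V$ independent of $Y$ and uniform on $(0,1)$. Take $N=\lceil n^{5/4}\rceil$, $k=n^{3/4}$, and $\gamma=n^{1/12}$. If $V_1>1/\gamma$, use SRS. Otherwise toss a fair coin to choose between SRS and the $n$ units with the largest responses.

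Almost surely the design is eventually SRS, so all the conditions hold with $\xi$-probability 1. However, about $8n$ population responses exceed $\gamma/2$. Thus $\tilde h\ge\gamma/2$ with probability at least $(1-o(1))/(2\gamma)$, while $h=3/2$. Hence $E\|\tilde h-h\|^2\to\infty$.

*Example B.2 (the printed Condition 4).* We show that Proposition 1(a) fails if Condition 4\* is replaced by $\max_{i,j}|r_{ij}|\le C\rho$. The partition is constructed directly, not by the splitting rule of TE. At stage $\nu$ put
$$\epsilon=4^{-\nu},\quad q=4\nu,\quad J=4^q+q-1,\quad n=4^{J+1}/\epsilon,$$
$$\gamma^2=\epsilon n^{1/2},\quad N=\lceil n^{3/2}/\gamma\rceil,\quad k=N/(4n^{1/2}).$$
The rate conditions and Condition 5 hold, and $\rho\sim4n^{-1/2}$.

*The model.* Choose disjoint cubes in $(0,1)^4$, one for each $\nu$. In rescaled coordinates, cube $\nu$ contains *sites* $(s,-s,t,-t)$, for integers $1\le s,t\le2^J$, each of mass $\epsilon4^{-J}$. It also contains a *corner* $-2^{J+1}(1,1,1,1)$ of mass $n^{-1/2}$. For every rectangle of sites, some box in the cube contains the corner and exactly those sites. One further atom carries the remaining mass. Let $Y=\gamma_\nu$ at corner $\nu$ and $Y=0$ elsewhere, and let $\mathbf Z=\mathbf X$. Then $EY^2=\sum_\nu4^{-\nu}<\infty$.

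By the Chernoff bound and the Borel–Cantelli lemma, almost surely for large $\nu$ the population count $N_x$ at every atom $x$ of cube $\nu$ is within a factor of two of its mean. In particular, $2N/n\le N_x\le8N/n$ at the sites. We describe the design on this event. Off it, use SRS and a fixed partition.

*A random perturbation.* Take the tensor Haar basis on the $2^J\times2^J$ grid of sites, scaled to have values $0,\pm1$. It splits into classes according to the scales of the two factors, the constant factor counting as a separate scale. Within a class the supports tile the grid and have a common size $\sigma$. Completeness of the basis gives
$$\sum_\chi\chi(x)\chi(x')/\sigma_\chi=1_{\{x=x'\}},\qquad\sum_{\text{classes}}1/\sigma=1 .$$
Call a class *special* if both factors are nonconstant and $\sigma=2^{J+q}$. There are $J-q+1=4^q$ special classes, containing $2^{J+q}$ functions in all.

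Define a random function $\phi$ as a mixture. For each nonspecial class, with probability $1/(8\sigma)$, let $\phi$ be the sum of its functions with independent fair signs. For each special function $\chi$, with probability $1/(8\sigma)$, let $\phi=\pm\chi$ with a fair sign. These cases have total probability at most $1/4$ and contribute $\frac181_{\{x=x'\}}$ to $E_p\phi(x)\phi(x')$. With the remaining probability, take independent symmetric values in $\{0,\pm1\}$, with variances chosen so that overall
$$E_p\phi(x)\phi(x')=(1/4-1/N_x)1_{\{x=x'\}} .$$

*The design.* Select every unit at corner $\nu$. Given $\phi$, independently take an SRS of $n_x=4(1+\phi(x))$ units at each site, and an SRS of $n'$ units outside cube $\nu$ to bring the total to $n$.

The $n_x$ are uncorrelated, with mean 4 and $E_pn_x(n_x-1)=16(1-1/N_x)$. So the indicators of the site units are pairwise independent. Also $n'\ge n/2$, $\operatorname{Var}_pn'\le n$, and $|\operatorname{Cov}_p(n',n_x)|\le4$. Conditions 2 and 3 follow.

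*The partition.* Give singleton boxes to the extra atom and to every atom of the earlier cubes. If $\{\phi\ne0\}$ is the support of a special function, also form a box containing corner $\nu$ and exactly the sites in the lower left quarter of that support. Complete the partition by a fixed rule. Every fixed atom eventually has its own box of width zero, which is dense with probability tending to one. Hence (2) holds, as does its left-continuous version.

The partition depends only on $|\phi|$, and $\phi$ is symmetric, so $E_p[\delta_i\mid Q]=\pi_i$. Thus $r_{ij}=0$ if $i=j$ or if either unit is at corner $\nu$. For other pairs, both terms of $r_{ij}$ are $O(n^2/N^2)=O(\rho)$. The printed Condition 4 therefore holds.

With probability at least $1/16$, the extra box is formed and $\phi=-1$ on its sites. Its sample then consists of the more than $k$ corner units, so $\tilde h=\gamma$ on $2^{J+q-2}$ sites where $h=0$. On this event,
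$$\|\tilde h-h\|^2\ge\gamma^2\,2^{J+q-2}\,\epsilon4^{-J}=2^{\nu-1}.$$
Hence $E\|\tilde h-h\|^2\to\infty$.
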